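\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\OQ}{\mathrm{OQ}}

\begin{document}

\title{Speedup $e/(e-1)$ Is the Threshold for Matching\\ Output Queueing Backlogs up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much speedup a combined input-output queued switch needs to keep the backlog for each output within an additive constant of that in an output queued switch. Buffers are unlimited, and arrivals are arbitrary subject to one cell per input per time slot. Speedup $2$ is known to suffice. We show that the threshold is $e/(e-1)\approx1.582$. With speedup $e/(e-1)+\varepsilon$, a deterministic online policy makes the $k$th departure from each output at most $O(\varepsilon^{-2})$ slots later than output queueing does, whatever the number of ports. Cells from different inputs may leave in a different order. Below $e/(e-1)$, the excess backlog of a sufficiently large switch is unbounded, even if arrivals are known in advance. If cells can be divided, speedup $e/(e-1)$ gives no excess at all. For a switch with $N\ge2$ inputs and at least $2N-1$ outputs, the excess can be kept below some constant depending on the switch size if and only if the speedup is at least $1/(1-(1-1/N)^N)$.
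\end{abstract}

\section{Introduction}

A crossbar switch moves cells from input ports to output ports in rounds, and each port handles at most one cell per round. The external lines carry one cell per time slot. The number $s$ of rounds per slot is the \emph{speedup}. With enough speedup every cell reaches its output in the slot in which it arrives. This is the output queued switch. It never idles an output line while a cell for that line is present, so no switch has smaller backlogs. Its speedup, however, must grow with the number of ports.

At the other extreme, an input queued switch runs at speedup $1$ and holds waiting cells at the inputs. Maximum weight matching keeps it stable under admissible independent and identically distributed (IID) arrivals \cite{McKeown96}. For uniform IID arrivals, its heavy traffic backlog is within a factor of $2$ of output queueing \cite{Maguluri16}. These guarantees depend on the stochastic model.

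A combined input-output queued (CIOQ) switch has buffers on both sides and a small constant speedup. At speedup $2$, any maximal matching policy achieves full throughput \cite{Dai00}, and Shah \cite{Shah03} bounded its average backlog under uniform IID traffic by $5$ times that of output queueing. Cogill and Lall \cite{Cogill06} obtained, for large switches, a factor of $10/3$ at speedup $3$ and a factor tending to $2$ as the speedup grows. More elaborate policies remove both the factor and the traffic assumption. Prabhakar and McKeown \cite{Prabhakar99} emulated output queueing at speedup $4$. Chuang, Goel, McKeown and Prabhakar \cite{Chuang99} did so at speedup $2$, and showed that $2-1/N$ is necessary and sufficient for emulating an $N\times N$ first come-first served (FCFS) switch. Krishna, Patel, Charny and Simcoe \cite{Krishna99} showed that a simple policy at speedup $2$ is \emph{work conserving}, meaning that it has exactly the backlogs of output queueing. The guarantees we know of at a fixed speedup below $2$ all restrict the problem. They limit the arrival traffic \cite{Giaccone04}, bound the buffers of the reference switch \cite{Attiya06}, or concern averages under random arrivals \cite{Gourgy09}.

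This paper finds the speedup needed when, as in \cite{Cogill06}, performance is measured by backlog, but no assumption is made on the traffic. Let
\[
s_*=\frac{e}{e-1},\qquad s_n=\frac{1}{1-(1-1/n)^n},
\]
so that $s_2=4/3$ and $s_n$ increases to $s_*$. We show that at any speedup above $s_*$, the number of departures from each output can be kept within a fixed number of slots of output queueing. This number does not depend on the size of the switch or on the arrivals. Average delay therefore exceeds the optimum by at most a constant, however heavy or correlated the traffic. At any speedup below $s_*$, a large switch loses a constant \emph{factor} on some traffic with arbitrarily long queues. We also prove two results at the boundary. With divisible cells, speedup $s_*$ reproduces exactly an output queued switch whose outputs serve flows in proportion to their backlogs. With $N\ge2$ inputs and at least $2N-1$ outputs, the least speedup that permits a bounded excess backlog is $s_N$.

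The method keeps the waiting cells in several tentative schedules, which use the inputs at different rates, and repairs them in increasing order of rate along alternating paths. Scheduling by frames and edge coloring is standard; see, for example, \cite{Attiya06}. The constants $s_n$ and $s_*$ also occur in deadline scheduling on parallel machines \cite{Lam99,Anand11}, and our lower bound uses a geometric pattern of the kind found there. The exponential function in the proof of Theorem~\ref{thm:sharing} is modeled on the one used in online matching \cite{Mehta07}.

\section{Preliminaries}

\subsection{Matchings and Degrees}

We regard a set $G$ of cells as a bipartite multigraph, in which each cell is an edge from its input to its output. Let $d_G(v)$ be the degree of port $v$. We call $G$ an \emph{$(a,b)$-graph} if its input degrees are at most $a$ and its output degrees are at most $b$. One round transfers a matching, that is, a $(1,1)$-graph.

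\begin{lem}\label{lem:color}
Let $m$ be a positive integer.
\begin{enumerate}
\item[(a)] Every $(m,m)$-graph can be partitioned into $m$ matchings.
\item[(b)] Every set $G$ of cells can be partitioned into $m$ sets, in each of which every port $v$ has degree at most $\lceil d_G(v)/m\rceil$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is K\H{o}nig's edge coloring theorem \cite[Chapter 20]{Schrijver03}. Part (b) is a standard consequence: split each port $v$ into $\lceil d_G(v)/m\rceil$ copies of degree at most $m$, and apply (a).
\end{proof}

\subsection{The Switch Model}

The switch has $N$ inputs, $M$ outputs, unlimited buffers and speedup $s\ge1$. It starts empty. Slot $t=1,2,\ldots$ has three parts.
\begin{enumerate}
\item Input $i$ receives $A_{ij}(t)\in\{0,1\}$ cells for output $j$, where $\sum_jA_{ij}(t)\le1$. There is no other restriction on arrivals.
\item The crossbar performs $\lfloor st\rfloor-\lfloor s(t-1)\rfloor$ rounds.
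\item Every nonempty output queue sends one cell.
\end{enumerate}
Any $\ell$ consecutive slots contain at least $\lfloor s\ell\rfloor$ and at most $s\ell+1$ rounds. A policy is \emph{online} if it uses no knowledge of future arrivals.

Let $X_{ij}(t)$ be the number of cells for output $j$ at input $i$, and $Y_j(t)$ the number at output $j$, at the end of slot $t$. An output queued switch with the same arrivals has backlogs
\[
Q_j(t)=\Big(Q_j(t-1)+\sum_iA_{ij}(t)-1\Big)^+ .
\]
Let $\bar A_j(t)$, $\bar D_j(t)$ and $\bar E_j(t)$ count the cells for output $j$ that have arrived, crossed the crossbar, and departed by the end of slot $t$. Let $\bar E^*_j(t)=\bar A_j(t)-Q_j(t)$ count departures under output queueing. All counts are zero for $t\le0$. Then
\[
\bar E_j(t)=\min\{\bar E_j(t-1)+1,\ \bar D_j(t)\},\qquad
\bar E^*_j(t)=\min\{\bar E^*_j(t-1)+1,\ \bar A_j(t)\}.
\]
Since $\bar D_j\le\bar A_j$, the \emph{excess backlog}
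\[
\Delta_j(t)=\sum_iX_{ij}(t)+Y_j(t)-Q_j(t)=\bar E^*_j(t)-\bar E_j(t)
\]
is nonnegative. A policy has \emph{bounded excess} if one constant bounds $\Delta_j(t)$ for all $j$, all $t$ and all arrival sequences. It has \emph{lag $L$} if $\bar E_j(t+L)\ge\bar E^*_j(t)$ for all $j$, all $t$ and all arrival sequences. Work conservation is lag $0$.

We write
\[
J=\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\Big(\sum_{i,j}X_{ij}(k)+\sum_jY_j(k)\Big)
\]
for the average backlog, $J_\OQ$ for the same average of $\sum_jQ_j(k)$, and $\Lambda=\limsup_t\frac1t\sum_j\bar A_j(t)$ for the total arrival rate. For random arrivals, expectations are taken inside these limits.

Cells are indivisible unless we say otherwise. With \emph{divisible cells}, the rounds of slot $t$ are replaced by the transfer of any real matrix $D(t)$ with $0\le D(t)\le X(t-1)+A(t)$ and with row and column sums at most $s$. Each output then sends one unit, or all it holds if that is less. The formulas above are unchanged.

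\begin{lem}\label{lem:lag}
Let $L\ge0$ be an integer and let $C\ge0$.
\begin{enumerate}
\item[(a)] If $\bar D_j(t+L)\ge\bar E_j^*(t)-C$ for all $t\ge0$, then $\bar E_j(t+L)\ge\bar E_j^*(t)-C$ for all $t\ge0$.
\item[(b)] A policy with lag $L$ has $\Delta_j(t)\le L$ and $J\le J_\OQ+L\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is clear at $t=0$. By induction,
\[
\bar E_j(t+L)\ge\min\{\bar E^*_j(t-1)+1,\ \bar E^*_j(t)\}-C=\bar E^*_j(t)-C .
\]
For (b), we have $\Delta_j(k)\le\bar E^*_j(k)-\bar E^*_j(k-L)\le L$. Summing the first inequality over $k\le t$ gives $\sum_{k\le t}\Delta_j(k)\le L\bar E_j^*(t)\le L\bar A_j(t)$.
\end{proof}

\section{Main Result}

We proceed in four steps. We (i) construct a policy with constant lag at any speedup above $s_*$, (ii) prove a lower bound for all schedules, (iii) combine the two to compare average backlogs, and (iv) examine the boundary cases.

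The policy relies on the following lemma. It moves load at one input from a set $G$ to a set $P$, provided that the ratio of input capacity to output capacity is no larger for $P$ than for $G$.

\begin{lem}\label{lem:exchange}
Let $a,b,p,q$ be positive integers with $a/b\le p/q$. Let $P$ be an $(a,b)$-graph, and let $G$ be a disjoint set of cells with output degrees at most $q$. Suppose $d_G(i_0)>p$ for some input $i_0$. Then cells can be exchanged between $P$ and $G$ so that $d_G(i_0)$ falls by one, $d_P(i_0)$ rises by one, and the degrees of exactly one other port change. That port is either
\begin{enumerate}
\item an output $j$ that had $d_P(j)<b$, for which $d_P$ rises by one and $d_G$ falls by one, or
\item an input $i$ that had $d_G(i)<p$, for which $d_G$ rises by one and $d_P$ falls by one.
\end{enumerate}
\end{lem}

\begin{proof}
Direct the cells of $G$ from inputs to outputs and those of $P$ from outputs to inputs. Let $I$ and $O$ be the sets of inputs and outputs reachable from $i_0$, with $i_0\in I$. Suppose $O$ contains an output with $d_P(j)<b$, or $I$ contains an input with $d_G(i)<p$. Take a simple directed path from $i_0$ to that port, and move each cell on it to the other set. Each interior port of the path meets one path cell from each set, so only the degrees at the two ends change, and they change as stated.

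Suppose there is no such port. Every cell of $G$ at an input in $I$ leads into $O$, and every cell of $P$ at an output in $O$ leads into $I$. Hence
\[
p|I|<\sum_{i\in I}d_G(i)\le q|O|,\qquad b|O|=\sum_{j\in O}d_P(j)\le a|I| .
\]
This gives $p/q<|O|/|I|\le a/b$, a contradiction.
\end{proof}

\noindent We can now give the policy.

\begin{thm}\label{thm:upper}
Let $\beta\ge1$, $m\ge1$ and $q\ge2$ be integers with
\begin{equation}\label{eq:harmonic}
\frac1\beta+\frac1{\beta+1}+\cdots+\frac1{\beta+m-1}\le1 .
\end{equation}
Put $F=m(q-1)$ and $R=(\beta+m)q$. For all $N$ and $M$, a CIOQ switch with speedup $s\ge R/F$ has a deterministic online policy with lag $2F$.
\end{thm}

\begin{proof}
\emph{Capacities.} Put $u=q-1$, $a_0=0$ and $b_k=(\beta+k)q$. For $k=1,\ldots,m$ define
\[
p_k=\Big\lceil\frac{a_{k-1}+u}{\beta+k-1}\Big\rceil,\qquad a_k=a_{k-1}+u+p_k .
\]
Then
\begin{equation}\label{eq:ratio}
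\frac{a_{k-1}+u}{b_{k-1}}\le\frac{p_k}{q}.
\end{equation}
Also $a_k\le(a_{k-1}+u)\frac{\beta+k}{\beta+k-1}+1$, and so
\[
\frac{a_k}{\beta+k}\le\frac{a_{k-1}}{\beta+k-1}+\frac{q}{\beta+k-1}.
\]
Summing over $k$ and using \eqref{eq:harmonic} gives $a_m\le(\beta+m)q=b_m=R$.

\medskip\noindent\emph{State.} Divide time into frames of $F$ slots. Cells are divided into $m$ classes. Class $k$ has an integer counter $Z^k_j\ge0$ for each output $j$, and a list $G^k_1,G^k_2,\ldots$ of disjoint sets of waiting cells. The set $G^k_\tau$ is a tentative schedule for a future frame. Initially all counters are zero and all sets are empty. Let
\[
c_\tau(z)=\min\{q,\ (z-(\tau-1)q)^+\}.
\]
This function is nondecreasing in $z$, and
\begin{equation}\label{eq:c}
\sum_{\tau\ge1}c_\tau(z)=z,\qquad c_{\tau+1}(z)=c_\tau\big((z-q)^+\big).
\end{equation}
We maintain the following bounds for all inputs $i$, outputs $j$, and all $k$ and $\tau$:
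\begin{equation}\label{eq:inv}
d_{G^k_\tau}(i)\le p_k,\qquad d_{G^k_\tau}(j)\le c_\tau(Z^k_j).
\end{equation}

\medskip\noindent\emph{The policy.} At the end of a frame, let $\alpha_j$ be the number of cells for output $j$ that arrived during it. Each input received at most $F=mu$ cells. By Lemma~\ref{lem:color}(b), we can divide the new cells among the classes so that class $k$ gets at most $u$ from each input, and $\alpha^k_j\le\lceil\alpha_j/m\rceil$ for output $j$. Set $P=\emptyset$. For $k=1,\ldots,m$ in this order, do the following.
\begin{enumerate}
\item For each $j$ and $\tau$, put $c_\tau(Z^k_j+\alpha^k_j)-c_\tau(Z^k_j)$ of the new class $k$ cells for output $j$ into $G^k_\tau$. By \eqref{eq:c} this places all of them. Then add $\alpha^k_j$ to $Z^k_j$.
\item While some input has degree greater than $p_k$ in some $G^k_\tau$, apply Lemma~\ref{lem:exchange} to that input, $G^k_\tau$ and $P$, with $a=a_{k-1}+u$, $b=b_{k-1}$ and $p=p_k$.
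\item Move all of $G^k_1$ into $P$. Rename each $G^k_{\tau+1}$ as $G^k_\tau$, and replace each $Z^k_j$ by $(Z^k_j-q)^+$.
\end{enumerate}
The final set $P$ is transferred during the next frame.

\medskip\noindent\emph{Feasibility.} We show by induction on $k$ that after class $k$ has been processed, $P$ is an $(a_k,b_k)$-graph and class $k$ satisfies \eqref{eq:inv}. The empty set is an $(a_0,b_0)$-graph. Step 1 preserves the output bounds in \eqref{eq:inv} and adds at most $u$ cells at each input. After it, therefore,
\[
\phi_i=d_P(i)+\sum_\tau\big(d_{G^k_\tau}(i)-p_k\big)^+\le a_{k-1}+u\qquad\text{for every input } i.
\]
An exchange in Step 2 increases no $\phi_i$. It keeps the output degrees of $P$ at most $b_{k-1}$, and it increases no output degree of $G^k_\tau$. Since $d_P(i)\le\phi_i$ and \eqref{eq:ratio} holds, Lemma~\ref{lem:exchange} applies every time it is called. Each exchange lowers $\sum_{i,\tau}(d_{G^k_\tau}(i)-p_k)^+$ by one. So Step 2 terminates, and \eqref{eq:inv} then holds. Step 3 adds a $(p_k,q)$-graph to an $(a_{k-1}+u,b_{k-1})$-graph, which gives an $(a_k,b_k)$-graph. It preserves \eqref{eq:inv} by \eqref{eq:c}. This completes the induction.

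The final $P$ is thus an $(R,R)$-graph, and by Lemma~\ref{lem:color}(a) it is a union of $R$ matchings. The next frame has at least $\lfloor sF\rfloor\ge R$ rounds in which to transfer them.

\medskip\noindent\emph{Lag.} We claim that $Z^k_j\le Q_j(nF)/m$ after the update at the end of frame $n$. This holds for $n=0$. Since $\alpha^k_j-q\le(\alpha_j-F)/m$, the new value of the counter is
\[
(Z^k_j+\alpha^k_j-q)^+\le\frac1m\big(Q_j((n-1)F)+\alpha_j-F\big)^+\le\frac{Q_j(nF)}m ,
\]
which proves the claim. By \eqref{eq:c} and \eqref{eq:inv}, the lists then hold at most $\sum_kZ^k_j\le Q_j(nF)$ cells for output $j$. Every other cell that arrived by slot $nF$ is transferred by the end of frame $n+1$. Hence
\[
\bar D_j((n+1)F)\ge\bar A_j(nF)-Q_j(nF)=\bar E^*_j(nF).
\]
Taking $n=\lceil t/F\rceil$ gives $\bar D_j(t+2F)\ge\bar E^*_j(t)$. Lemma~\ref{lem:lag}(a) completes the proof.
\end{proof}

Apart from the edge colorings, the policy performs at most one path search per arriving cell, in a graph with $O(NR)$ edges. It can also be run as a maximal matching policy. To do so, extend each round greedily and keep a placeholder for every cell sent early, so that no cell crosses later than planned. Cells with the same input and output are interchangeable and can be sent in order of arrival.

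The next theorem is the lower bound. It uses bursts whose service under output queueing all ends in the same slot.

\begin{thm}\label{thm:lower}
Let $n\ge2$, $N\ge n$, $M\ge2n-1$ and $1\le s<s_n$. Put $\gamma=1-s/s_n$. For every positive multiple $T$ of $n^{n-1}$ there is an arrival sequence of period $2T$, with load at most $1/2$ on every port, on which every schedule has
\[
\sum_j\Delta_j(T)\ge n(\gamma T-1),\qquad \frac{J}{J_\OQ}\ge1+\frac{\gamma^2}{s}-\frac8T .
\]
This holds even if the arrivals are known in advance and cells are divisible. For these sequences, $J_\OQ\to\infty$ as $T\to\infty$.
\end{thm}

\begin{proof}
Let $T_k=T(1-1/n)^k$ for $0\le k\le n-1$. These are integers. Only inputs $1,\ldots,n$ are used. For $k=1,\ldots,n-1$, each of them receives a cell for output $k$ in every slot $t$ with $T-T_{k-1}<t\le T-T_k$. In every slot with $T-T_{n-1}<t\le T$, input $i$ receives a cell for output $n-1+i$. Nothing arrives in the next $T$ slots, and then the pattern repeats.

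Output $k\le n-1$ receives $n(T_{k-1}-T_k)=T_{k-1}$ cells. Under output queueing it sends one in each of the $T_{k-1}$ slots ending with slot $T$. The other outputs send their cells on arrival. So $Q(t)=0$ for $T\le t\le2T$.

When $T-T_{k-1}<t\le T-T_k$, only $k$ outputs have been addressed, so a round moves at most $k$ cells. No round moves more than $n$. Thus a round in slot $t\le T$ moves at most
\[
\big|\{k:\ 0\le k\le n-1,\ t>T-T_k\}\big|
\]
cells. With divisible cells, the slot moves at most $s$ times this amount. In either case the total transferred by slot $T$ is at most
\[
\sum_{k=0}^{n-1}(sT_k+1)=\frac{s}{s_n}\,nT+n .
\]
Since $nT$ cells have arrived, the first bound follows.

The same count applies to the cells of each period. For $0\le x\le T$, at least $n(\gamma T-sx-2)$ of them are still at the inputs $x$ slots after the middle of the period, when the output queued switch is empty. Summing over integers $0\le x\le\gamma T/s$, the excess backlog over one period totals at least
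\[
n\Big(\frac{\gamma^2T^2}{2s}-2(T+1)\Big).
\]
The output queued backlog over one period totals at most $\sum_{t<T}nt\le nT^2/2$. Dividing gives the second bound. Finally, $Q_1(t)=(n-1)t$ for $t\le T/n$, so $J_\OQ$ grows at least linearly in $T$.
\end{proof}

\noindent Together, the two theorems locate the threshold.

\begin{thm}\label{thm:main}
Let $s_*=e/(e-1)$.
\begin{enumerate}
\item[(a)] Let $0<\varepsilon\le1/2$ and $s\ge s_*+\varepsilon$. For all $N$ and $M$ there is a deterministic online policy with lag $L=2\lceil4/\varepsilon\rceil^2$. On every arrival sequence it satisfies
\[
0\le\Delta_j(t)\le L,\qquad J_\OQ\le J\le J_\OQ+L\Lambda .
\]
\item[(b)] Let $1\le s<s_*$. There is $c>0$ such that the following holds for all sufficiently large $N$. No policy for the $N\times N$ switch, online or not, has bounded excess, and there are periodic arrival sequences with arbitrarily large finite $J_\OQ$ on which every schedule has $J\ge(1+c)J_\OQ$.
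\end{enumerate}
\end{thm}

\begin{proof}
For (a), take $m=\lceil4/\varepsilon\rceil\ge8$, $q=m+1$ and $\beta=\lceil m/(e-1)\rceil+1$. The sum in \eqref{eq:harmonic} is at most $\ln(1+m/(\beta-1))\le1$. We have $F=m^2$ and
\[
\frac RF=\frac{\beta+m}{m}\cdot\frac{m+1}{m}\le\Big(s_*+\frac2m\Big)\Big(1+\frac1m\Big)\le s_*+\frac4m\le s .
\]
Now apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:lag}(b).

For (b), choose $n$ with $s_n>s$. Apply Theorem~\ref{thm:lower} for $N\ge2n-1$, with $c=\gamma^2/(2s)$ and $T$ large.
\end{proof}

Consider, for example, the uniform IID traffic of \cite{Cogill06}, with $M=N\ge2$ and load $0<\lambda<1$. Here $\Lambda=\lambda N$ and $J_\OQ=(N-1)\lambda^2/(2(1-\lambda))$. (The formula in \cite{Cogill06} is larger by $\lambda N$, because it counts each cell in one more slot.) Part (a) gives
\[
\frac{J}{J_\OQ}\le1+\frac{4L(1-\lambda)}{\lambda},
\]
which tends to $1$ as $\lambda\to1$, uniformly in $N$. Table~\ref{tab:values} lists some values of the lag.

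\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$(\beta,m,q)$ & $(4,6,7)$ & $(4,6,11)$ & $(4,6,21)$ & $(4,6,51)$ & $(11,18,51)$\\ \hline
speedup & $1.95$ & $1.84$ & $1.75$ & $1.70$ & $1.65$\\ \hline
lag & $72$ & $120$ & $240$ & $600$ & $1800$\\ \hline
\end{tabular}
\caption{Speedups and lags from Theorem~\ref{thm:upper}, valid for any number of ports.}
\label{tab:values}
\end{table}

The freedom to reorder cells from different inputs is essential, as the triangular traffic pattern of \cite{Chuang99} shows. In slot $j\le N$, let inputs $j,\ldots,N$ each receive a cell for output $j$. Under FCFS output queueing with ties broken by input number, every cell from input $i$ leaves in slot $i$. Suppose each individual cell must leave at most $L$ slots later than this, and put $n=N+L+1$. A round in slot $t<n$ can use only outputs $j\le t$ and inputs $i\ge t-L$, so it moves at most $\min\{t,n-t\}$ cells. Summing over rounds gives $N(N+1)/2\le sn^2/4+n/2$. If $L$ does not depend on $N$, this forces $s\ge2$. So tracking FCFS output queueing cell by cell requires speedup $2$, while tracking its backlog has threshold $s_*$.

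\medskip

We turn to the boundary cases. With divisible cells, both the lag and the $\varepsilon$ can be removed, and the guarantee holds for each input-output pair separately. Consider an output queued switch in which each output shares its service among the inputs in proportion to their backlogs. Its backlogs $V_{ij}(t)$ start at zero and satisfy
\[
H_j(t)=Q_j(t-1)+\sum_iA_{ij}(t),\qquad
\rho_{ij}(t)=\frac{V_{ij}(t-1)+A_{ij}(t)}{H_j(t)},
\]
\[
V_{ij}(t)=V_{ij}(t-1)+A_{ij}(t)-\rho_{ij}(t).
\]
Here $\rho_{ij}(t)$ is the amount that flow $(i,j)$ sends in slot $t$. It is zero if $H_j(t)=0$ or $t=0$. By induction, $\sum_iV_{ij}(t)=Q_j(t)$, $\sum_i\rho_{ij}(t)\le1$ and $V_{ij}(t)=\rho_{ij}(t)Q_j(t)$.

\begin{thm}\label{thm:sharing}
With divisible cells and speedup $s_*$, for all $N$ and $M$ there is an online policy with $X_{ij}(t)\le V_{ij}(t)$ for all $i,j,t$ and all arrival sequences. The CIOQ switch can therefore send exactly $\rho_{ij}(t)$ from every flow in every slot. Each input needs to know only its own arrivals and the numbers $H_j(t)$.
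\end{thm}

\begin{proof}
For a vector $x$ indexed by outputs, write $x(S)=\sum_{j\in S}x_j$. We use the sum theorem for polymatroids \cite[Chapter 44]{Schrijver03}. It states that if $f$ and $g$ are nondecreasing submodular set functions that vanish on $\emptyset$, and $x\ge0$ satisfies $x(S)\le f(S)+g(S)$ for all $S$, then $x=x'+x''$ for some $x',x''\ge0$ with $x'(S)\le f(S)$ and $x''(S)\le g(S)$ for all $S$.

Let $\psi(z)=s_*z-(s_*-1)(e^z-1)$ for $0\le z\le1$, and $\psi(z)=\psi(1)$ for $z\ge1$. We have $\psi(0)=0$, $\psi'(0)=1$ and $\psi'(1)=0$. So $\psi$ is differentiable, concave and nondecreasing, and $\psi(z)\le z$. Direct substitution gives
\begin{equation}\label{eq:psi}
\psi(z)+1-\psi'(z)=s_*\min\{z,1\}.
\end{equation}
Fix an input $i$. For a set $S$ of outputs, let
\[
f_t(S)=\sum_{\tau\ge1}\psi\Big(\sum_{j\in S:\ Q_j(t)\ge\tau}\rho_{ij}(t)\Big),\qquad
g_t(S)=s_*\min\Big\{1,\ \sum_{j\in S}\rho_{ij}(t)\Big\}.
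\]
Both vanish on $\emptyset$. Both are nondecreasing and submodular, being sums of nondecreasing concave functions of nonnegative additive set functions. We maintain
\begin{equation}\label{eq:poly}
\sum_{j\in S}X_{ij}(t)\le f_t(S)\qquad\text{for all } S .
\end{equation}
Taking $S=\{j\}$ then gives $X_{ij}(t)\le Q_j(t)\rho_{ij}(t)=V_{ij}(t)$, as required.

The bound \eqref{eq:poly} holds at $t=0$. Assume it at $t-1$, fix $S$, and put
\[
x_\tau=\sum_{j\in S:\ Q_j(t-1)\ge\tau}\rho_{ij}(t-1),\qquad
y_\tau=\sum_{j\in S:\ H_j(t)\ge\tau}\rho_{ij}(t),\qquad
\alpha=\sum_{j\in S}A_{ij}(t)\le1 .
\]
Then $\sum_\tau\psi(x_\tau)=f_{t-1}(S)$ and $\sum_\tau\psi(y_\tau)=\psi(y_1)+f_t(S)$. The sequence $y_\tau$ is nonincreasing, so $w_\tau=\psi'(y_\tau)$ is nondecreasing. Let $\bar w(h)$ be the average of $w_1,\ldots,w_h$, with $\bar w(0)=w_1$. It is nondecreasing as well. By concavity, and since $H_j(t)\ge Q_j(t-1)$,
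\begin{align*}
\psi(y_1)+f_t(S)-f_{t-1}(S)&\ge\sum_\tau w_\tau(y_\tau-x_\tau)\\
&=\sum_{j\in S}\Big[\big(V_{ij}(t-1)+A_{ij}(t)\big)\bar w(H_j(t))-V_{ij}(t-1)\,\bar w(Q_j(t-1))\Big]\\
&\ge\alpha w_1 .
\end{align*}
Using $\alpha\le1$, $w_1\le1$ and \eqref{eq:psi}, we obtain
\[
\sum_{j\in S}\big(X_{ij}(t-1)+A_{ij}(t)\big)\le f_t(S)+\psi(y_1)+\alpha(1-w_1)\le f_t(S)+g_t(S).
\]
By the sum theorem, row $i$ of $X(t-1)+A(t)$ splits into a part bounded by $f_t$ and a part bounded by $g_t$. Input $i$ keeps the first part and transfers the second. This preserves \eqref{eq:poly}, and gives $\sum_jD_{ij}(t)\le s_*$ and $D_{ij}(t)\le s_*\rho_{ij}(t)$. Since $\sum_i\rho_{ij}(t)\le1$, the column sums of $D(t)$ are also at most $s_*$.
\end{proof}

\noindent Our last result shows that the constant $s_N$ in Theorem~\ref{thm:lower} is exact for every number of inputs.

\begin{thm}\label{thm:finite}
Let $N\ge2$ and $s\ge s_N$, with $M$ arbitrary. With divisible cells there is a work conserving online policy. With indivisible cells there is an online policy with bounded excess, where the bound depends on $N$ and $M$. If $M\ge2N-1$, neither is possible at any speedup below $s_N$.
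\end{thm}

\begin{proof}
The last statement follows from Theorem~\ref{thm:lower} with $n=N$.

\medskip\noindent\emph{Clearing an output.} Let $P$ and $G$ be disjoint $(k,N)$-graphs, and suppose $G$ does not meet output $j$. We claim that edges can be exchanged so that both remain $(k,N)$-graphs, $P$ does not meet $j$, and $G$ meets no new output other than $j$.

This is trivial for $k=0$. Otherwise split each input into $k$ copies and each output into $N$ copies, so that $P$ and $G$ become matchings. Each copy of $j$ that meets $P$ is an end of a path component of $P\cup G$. Followed from that end, the path enters inputs along $P$ and outputs along $G$. So every later output on it already meets $G$, and is not $j$. Interchanging $P$ and $G$ on these paths proves the claim.

\medskip\noindent\emph{State.} For $0\le k\le N-1$ let $\nu_k=N^k(N-1)^{N-1-k}$. Then $\sum_k\nu_k=N^N-(N-1)^N$, and $N\nu_{k-1}=(N-1)\nu_k$ for $k\ge1$. Cut each cell into $U=N\sum_k\nu_k$ equal segments. The edges of our graphs are now segments.

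We keep the waiting segments in lists, with $\nu_k$ lists of type $k$. A list of type $k$ is a sequence $G_1,G_2,\ldots$ of $(k,N)$-graphs such that, at the end of slot $t$, $G_\tau$ meets only outputs with $Q_j(t)\ge\tau$. Together the lists hold at most $UQ_j(t)$ segments for output $j$. So if we can maintain the lists, then $\sum_iX_{ij}(t)\le Q_j(t)$, and the policy is work conserving by Lemma~\ref{lem:lag}(a).

\medskip\noindent\emph{Updating one list.} In slot $t$, give the new cells for output $j$ the distinct \emph{positions} $Q_j(t-1)+1,\ldots,H_j(t)$. Each new cell contributes $N$ segments to each list. A list of type $k$ is handed $N-1$ further $(k,N)$-graphs, and it hands on $N$ graphs that are $(k+1,N)$-graphs, as follows.

Process the inputs one at a time. If some new cell has position $1$, leave the input of one such cell for last. Each of the first $N-1$ inputs takes a different one of the graphs handed to the list, and the last input takes $G_1$. Suppose the current input has taken $P$ and has a new cell for output $j$ in position $\tau$. The graph $G_\tau$ does not meet $j$. Indeed, it did not at the start of the slot, and an earlier exchange with $G_\tau$ can have added only the output of another cell in position $\tau$. If $P$ is $G_\tau$ itself, which can happen only for the last input, then $P$ already misses $j$. Otherwise clear $j$ from $P$ by exchanging edges with $G_\tau$. Now add the $N$ new segments to $P$. Its output degrees remain at most $N$. An input with no new cell leaves its graph unchanged.

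The union of the $N$ graphs taken by the inputs is an $(Nk+N,N^2)$-graph. By Lemma~\ref{lem:color}(b) it splits into $N$ graphs that are $(k+1,N)$-graphs, and these are handed on. Each remaining $G_\tau$, with $\tau\ge2$, meets only outputs with $H_j(t)\ge\tau$. Renaming it $G_{\tau-1}$ restores the required property of the list.

\medskip\noindent\emph{Updating all lists.} Process the types in increasing order, handing empty graphs to the lists of type $0$. The lists of type $k-1$ hand on $N\nu_{k-1}=(N-1)\nu_k$ graphs, exactly the number that the lists of type $k$ need. The lists of type $N-1$ hand on $N^N$ graphs, each an $(N,N)$-graph, and their union is transferred in slot $t$. It has at most $N^{N+1}=s_NU$ segments at each port. This proves the result for divisible cells.

\medskip\noindent\emph{Indivisible cells.} We follow the divisible schedule by a credit scheme, in the spirit of \cite{Shah14}. Keep a credit, initially zero, for each of the $K$ matchings of the complete bipartite graph on the ports. In each slot, use Lemma~\ref{lem:color}(a) to split the simulated transfers into $s_NU$ matchings of segments. For each of them, add $1/U$ to the corresponding credit. Then, in each round of the slot, if some matching has credit at least $1$, perform it with whole cells and subtract $1$ from its credit. The real transfers between two ports never exceed the simulated ones, so the required cells are present.

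Let $t_0\le t$ be the last slot with an unused round, or $0$ if there is none. At the end of slot $t_0$ the total credit is at most $K$. At the end of slot $t$ it is therefore at most $K+s_N(t-t_0)-\lfloor s(t-t_0)\rfloor\le K+1$. A matching meets each output at most once, so $\bar D_j(t)\ge\bar E^*_j(t)-(K+1)$. Lemma~\ref{lem:lag}(a) gives $\Delta_j(t)\le K+1$.
\end{proof}

\section{Conclusions}

For arbitrary traffic and unlimited buffers, $e/(e-1)$ is the speedup threshold at which CIOQ switches of every size can match the backlogs of output queueing up to an additive constant. Above it, the constant is independent of the number of ports. Below it, no scheduling rule suffices for large switches.

Three questions remain open. First, with indivisible cells our policy has positive lag, and we have not determined whether lag zero is possible for all switch sizes at some fixed speedup below $2$. Second, we do not know whether the lag $O(\varepsilon^{-2})$ is best possible. Third, for a square $N\times N$ switch with $N\ge3$, our results place the least speedup giving bounded excess between $s_{\lceil N/2\rceil}$ and $s_N$, but do not identify it.

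\end{document}
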